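# Infill Asymptotic Theory for Heteroscedastic and Nonseparable Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric regression is considered for one cross-section, observed on an increasingly fine lattice in a bounded region. The disturbance is multiplied by an unknown function of the regressors, or enters in a general monotone way. The regressors are independent copies of a Gaussian field of Matérn type. The disturbance field is independent of them and must have a definite degree of roughness, but need not be Gaussian or stationary. The unknown functions must be sufficiently smooth, and the results hold on the event that the data fill the range of estimation. A two-step least squares estimate of the effect of changing the regressors is shown to be consistent and, after studentization, asymptotically normal. This holds whenever the smoothness of the regressors is below that of the disturbance plus half the dimension of the region, a boundary beyond which even a linear slope cannot be estimated. In the heteroscedastic model, the regression and scale functions are recovered up to two constants. For that model, with Gaussian disturbances and a continuous occupation density, the limit is identified as a Gaussian free field. When the fields are equally rough, pointwise convergence is then at rate $n^{1/2}$ with one regressor and $(n/\log n)^{1/2}$ with two.

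*JEL Classifications:* C13; C14; C21

*Keywords:* Nonparametric regression; Spatial data; Infill asymptotics; Heteroscedasticity; Nonseparable model; Local time; Central limit theorem.

## 1 Introduction

Spatial data sets often grow because a given region is recorded in finer detail. Disturbances at neighbouring sites then become ever more highly correlated, their average does not tend to zero, and familiar estimates are inconsistent (see Lahiri, 1996). Asymptotic theory for nonparametric regression has therefore mostly required the region to expand.

Robinson (2011) developed such a theory for a model with regression function $g$, whose disturbance is an unknown scale function $\sigma$ of the regressors times a spatially dependent variable. Under strong dependence he found that the kernel estimate converges slowly, with a norming that is hard to estimate. With independent and identically distributed regressors, its limiting covariance matrix across points has rank one. He set infill asymptotics aside as unpromising.

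The rank-one finding suggests a question. The limiting error is a random multiple of $\sigma$, and adding a multiple of $\sigma$ to $g$ is the same as shifting the disturbance field by a constant. Is this the only feature of $g$ that strong dependence conceals, and can inference be conducted on the rest? We answer both parts affirmatively on a bounded region, where dependence is at its strongest.

Much is now known about linear regression on a bounded region. Bolin and Wallin (2024) studied generalized least squares. Datta and Stein (2025) located the boundary, in terms of the smoothness of regressor and disturbance, for consistent estimation of a slope, and attained it by local differencing. Huang (2026) extended the boundary to further settings, including identification of nonlinear effects, and Engh (2026) treated regional averages. Spatial differencing was also used by Druckenmiller and Hsiang (2018) and Müller and Watson (2024). For semimartingales in time, local regression on increments is well established (Mykland and Zhang, 2006; Li, Todorov and Tauchen, 2017; Aït-Sahalia, Kalnina and Xiu, 2020). We know of no infill distribution theory for a nonparametric function of spatial regressors that interacts with the disturbance. The interaction matters, because a differencing estimate designed for additive disturbances is in general inconsistent in its presence.

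We treat both the heteroscedastic model and the monotone nonseparable model that Matzkin (2003) studied under random sampling. Our estimate computes slopes from differenced data in small blocks, and then regresses slopes on slopes. Heteroscedasticity-robust standard errors from the second regression are valid, and no spatial covariance is estimated. The argument is conditional on the disturbance field, which can even be nonrandom.

The price is that the sites form a lattice, the regressors are independent copies of a Gaussian field and independent of the disturbance, and the unknown functions are rather smooth. The realized data must also fill the range over which we estimate.

The main difficulty is that the second regression has a design built from the same fields as its errors. That design has a random limit, and space supplies no ordering for a martingale argument. Gaussian integration by parts (Stein, 1981) identifies the design. We then remove from the regressor field its projection on the errors, and show that the design hardly changes. Gaussian projection is used to similar effect in weak identification, for example by Andrews and Mikusheva (2016).

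Section 2 describes the models and Section 3 the estimate. Section 4 establishes consistency and shows what cannot be estimated. Section 5 contains the distribution theory, and Section 6 discusses the conditions. The proofs use lemmas collected in two appendices.

## 2 Nonparametric regression on a bounded region

Let $S=[0,1]^D$, $D\ge1$. A scalar field $Y$ and a $d$-dimensional field $X$ are observed at the $n$ sites $z_i=i\delta$, $i\in\{1,\dots,1/\delta\}^D$, where $\delta=n^{-1/D}$. For any field $W$ write $W_i=W(z_i)$. The heteroscedastic model is
$$Y(z)=g(X(z))+\sigma(X(z))V^*(z),\tag{2.1}$$
where $\sigma>0$ and $V^*$ has mean zero and is independent of $X$. More generally we consider
$$Y(z)=m(X(z),V(z)),\tag{2.2}$$
where each $m(x,\cdot)$ is an increasing bijection of $\mathbb R$. We call (2.1) Case I, and (2.2) Case II.

Fix a reference value $x_0$. On replacing $V$ by $m(x_0,V)$ we may suppose that $m(x_0,v)=v$. Thus $V(z)$ is the response that site $z$ would have had with regressors $x_0$. Define $\theta$ by $\theta(x,m(x,v))=m(x,v)-v$, so that
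$$Y=\theta(X,Y)+V,\qquad \theta(x_0,\cdot)=0.\tag{2.3}$$
For a site observed at $(x,y)$, $\theta(x,y)$ is the effect of having regressors $x$ instead of $x_0$. Knowing $\theta$ is equivalent to knowing $m$.

In Case I, $V=g(x_0)+\sigma(x_0)V^*$ and $m(x,v)=\mu_0(x)+v\mu_1(x)$, where
$$\mu_1=\sigma/\sigma(x_0),\qquad \mu_0=g-g(x_0)\mu_1.\tag{2.4}$$
Then $\theta(x,y)=\theta_0(x)+y\theta_1(x)$, with $\theta_0=\mu_0/\mu_1$ and $\theta_1=1-1/\mu_1$. So $\theta$ determines $\sigma$ up to a factor, and $g$ up to a multiple of $\sigma$.

## 3 Block regression estimate

Let $\Delta$ be the forward difference along the first axis of the lattice, and put $\xi_i=\Delta^qX_i$ for a fixed integer $q$. Divide $S$ into $N=\lfloor1/\rho\rfloor^D$ cubical blocks $B$ whose side $\rho$ is a multiple of $\delta$, ignoring any sites left over. Let $\sum_{i:B}$ denote summation over the $M$ sites whose $q$th difference involves only sites of $B$. The slope of a field $W$ in block $B$ is
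$$\nabla_BW=G_B^{-1}\sum_{i:B}\xi_i\,\Delta^qW_i,\qquad G_B=\sum_{i:B}\xi_i\xi_i'.\tag{3.1}$$
By (2.3), $\nabla_BY=\nabla_B\theta(X,Y)+\nabla_BV$ exactly.

We estimate $\theta$ on a set $\mathcal R$, using a linear space $\mathcal U$ indexed by an integer $k$. Below, $s$ is the number of derivatives assumed of $m$.

*Case I.* $\mathcal R=Q\times\mathbb R$, where $Q$ is a closed cube with $x_0$ in its interior. $\mathcal U$ consists of the functions $u_0(x)+yu_1(x)$ in which $u_0,u_1$ vanish at $x_0$ and are tensor product splines of degree $s$, with simple knots, on $k^d$ equal cells of $Q$. They are continued beyond $Q$ by their outermost polynomial pieces.

*Case II.* $\mathcal R=\{(x,y):|y-y_0|+\lambda|x-x_0|\le r\}$, for given $y_0$ and $\lambda,r>0$. $\mathcal U$ consists of the polynomials $u(x,y)$ of degree at most $k$ with $u(x_0,\cdot)=0$.

Let $X_B,Y_B,V_B$ be the values at a designated site of $B$, and let $I_B=1\{(X_B,Y_B)\in\mathcal R\}$. Our estimate is
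$$\hat\theta=\arg\min_{u\in\mathcal U}\sum_BI_B\left|\nabla_BY-\nabla_Bu(X,Y)\right|^2.\tag{3.2}$$
In Case I we put $\hat\mu_1=1/(1-\hat\theta_1)$ and $\hat\mu_0=\hat\theta_0\hat\mu_1$.

Let $u^1,\dots,u^K$ be a basis of $\mathcal U$, and $P_B$ the $d\times K$ matrix with columns $\nabla_Bu^j(X,Y)$. Put $\Xi=\sum_BI_BP_B'P_B$ and $\hat e_B=\nabla_B\{Y-\hat\theta(X,Y)\}$. For a vector $L$ of $J$ linear functionals, let $\mathbf L=(Lu^1,\dots,Lu^K)$. Following White (1980), we attach to $L\hat\theta$ the variance estimate
$$\hat\Omega=\mathbf L\,\Xi^{-1}\Big(\sum_BI_BP_B'\hat e_B\hat e_B'P_B\Big)\Xi^{-1}\mathbf L'.\tag{3.3}$$

## 4 Consistency of block regression estimate

For $a>0$, let $\mathcal G(a)$ be the class of stationary Gaussian fields on $\mathbb R^D$ with mean zero and covariance $(2\pi)^{-D}\int e^{i\omega'z}f(\omega)d\omega$, where, for positive constants $c,C,c_0,\gamma$,
$$c\le(1+|\omega|)^{2a+D}f(\omega)\le C,\qquad |\omega|^{2a+D}f(\omega)=c_0+O(|\omega|^{-\gamma})\ \text{ as }|\omega|\to\infty.\tag{4.1}$$
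This includes the Matérn fields of smoothness $a$. On $S$ such a field is Hölder continuous of every order below $a$, and its Hölder norms have all moments. Orders above one refer to derivatives, as usual.

**Assumption A1:** *The components of $X$ are independent copies of a field in $\mathcal G(a)$, with $c_0=c_X$.*

**Assumption A2:** *$V$ is independent of $X$. For some $\nu>0$, almost surely, $V$ is Hölder continuous on $S$ of every order below $\nu$, and for each $\eta>0$ and all large $n$,*
$$\min_B\ M^{-1}\sum(\Delta^{2q}V_i)^2\ge\delta^{2\nu+\eta},\tag{4.2}$$
*the sum being over the differences that involve only sites of $B$.*

**Assumption A3:** *$m$ has $s$ continuous derivatives and $\partial m/\partial v>0$. In Case II, $|\nabla_xm(x,v)|<\lambda$ whenever $(x,m(x,v))\in\mathcal R$.*

The basic rate is
$$\epsilon=n^{-1/2}\delta^{\nu-a}=n^{-1/2-(\nu-a)/D}.\tag{4.3}$$
Put also $\bar\epsilon=\epsilon+n^{-1/2}$, $\ell=\delta^a$, $b=\min(a,\nu,1)$ and $p=\max\{2,\lceil\min(a,\nu)\rceil\}$. Let $\zeta=k^{\max(d,\,p-1+d/2)}$ in Case I and $\zeta=k^{2p+4(d+1)}$ in Case II. In both cases $K\le C\zeta$.

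**Assumption A4:** *$a<\nu+D/2$, $q\ge2\max(a,\nu)+D$, and for some $\eta>0$,*
$$\zeta\rho^b+\zeta^2/N+\zeta^2N\bar\epsilon+N\ell+k^{p-s}/\epsilon=O(n^{-\eta}).\tag{4.4}$$

The first inequality says that $\epsilon$ is a negative power of $n$. Given this, (4.4) holds if $N$ is a small power of $n$, $k$ a smaller one, and $s$ large enough. It implies that $NM/n\to1$, that $M\ge n^{1/2}$ for large $n$, and that $s>p+2d$.

It is usual to assume that the design density is bounded away from zero. On a bounded region this must be a property of the realization. Let $\mathcal A$ be the event that, for some $c>0$,
$$\int_S1(X\in A)\begin{pmatrix}1&V\\V&V^2\end{pmatrix}dz\ \ge\ c|A|I_2\quad\text{for all Borel }A\subset Q\qquad\text{(Case I)},\tag{4.5}$$
$$\int_S1\{(X,Y)\in A\}\,dz\ \ge\ c|A|\quad\text{for all Borel }A\subset\mathcal R\qquad\text{(Case II)},\tag{4.6}$$
where $|A|$ is Lebesgue measure. Section 6 gives conditions under which $P(\mathcal A)$ is close to one.

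We write $x_n\preceq y_n$ if $x_n=O_p(n^\eta y_n)$ for every $\eta>0$, and call $x_n$ *negligible* if $x_n=O_p(n^{-\eta})$ for some $\eta>0$. Except in Theorem 2 and Lemma 6, proofs are conditional on $V$. Constants may depend on $V$, and on the $c$ in (4.5) or (4.6). Let $|u|_\infty$ denote $\sup_Q(|u_0|+|u_1|)$ in Case I and $\sup_{\mathcal R}|u|$ in Case II.

**Theorem 1:** *Let Assumptions A1–A4 hold. In both cases, on $\mathcal A$, the estimate is well defined with probability tending to one, and*
$$|\hat\theta-\theta|_\infty\preceq\epsilon\zeta\to0.\tag{4.7}$$

**Proof:** Define $\mathcal Du$ by $\mathcal Du(x,m(x,v))=\nabla_x\{u(x,m(x,v))\}$, and put
$$\|u\|^2=\int_S1\{(X,Y)\in\mathcal R\}\,|\mathcal Du(X,Y)|^2dz.\tag{4.8}$$
By Lemma 3 this is a norm on $\mathcal U$. Let $\kappa$ be the variance of a component of $\xi_i$. Define $T:\mathcal U\to\mathbb R^{dN}$ and $e,e^\circ\in\mathbb R^{dN}$ by
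$$(Tu)_B=\frac{I_B\nabla_Bu(X,Y)}{N^{1/2}},\qquad e_B=\frac{\nabla_BV}{N^{1/2}},\qquad e^\circ_B=\frac{\sum_{i:B}\xi_i\Delta^qV_i}{N^{1/2}M\kappa}.\tag{4.9}$$
Since $e^\circ$ is linear in the Gaussian field $X$, it is independent of the array
$$X_i^\circ=X_i-E(X_i\mid e^\circ).\tag{4.10}$$

Lemma 4 constructs from $X^\circ$ a map $T^\circ$ within distance $\preceq\zeta N^{1/2}\bar\epsilon$ of $T$, and shows that both are asymptotically isometric. Their least squares inverses $T^+$ and $T^{\circ+}$ therefore have norm at most 2, with probability tending to one, and
$$\|T^+-T^{\circ+}\|\preceq\zeta N^{1/2}\bar\epsilon.\tag{4.11}$$

Let $\bar\theta\in\mathcal U$ be the approximation in Lemma 3, and put $R_B=N^{-1/2}I_B\nabla_B(\theta-\bar\theta)(X,Y)$. Then $\hat\theta-\bar\theta=T^+(e+R)$. Lemma 4 gives $|R|\preceq k^{p-s}$. Lemma 1 gives $|e^\circ|\preceq\epsilon N^{1/2}$ and $|e-e^\circ|\preceq\epsilon(N/M)^{1/2}$. Hence
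$$\epsilon^{-1}\|\hat\theta-\bar\theta-T^{\circ+}e^\circ\|\preceq Nn^{-1/2}+k^{p-s}/\epsilon+\zeta N\bar\epsilon,\tag{4.12}$$
which is negligible. Now $T^\circ T^{\circ+}$ is a projection of rank at most $K$, independent of $e^\circ$. By Lemma 1(iii), therefore,
$$\|\hat\theta-\bar\theta\|\preceq\epsilon K^{1/2}.\tag{4.13}$$
Lemma 3 converts this to (4.7). $\square$

The next result shows that the level of $g$ is lost, and that neither $\epsilon$ nor the first inequality of Assumption A4 can be essentially improved. The boundary in part (ii) is that of Datta and Stein (2025).

**Theorem 2:** *Let Assumption A1 hold, and let the disturbance be independent of $X$ and belong to $\mathcal G(\nu)$.*

(i) *In (2.1), for $t\ne0$, no estimate of $g(x_0)$ is consistent under both $(g,\sigma)$ and $(g+t\sigma,\sigma)$.*

(ii) *Let $m(x,v)=v+\beta(x^{(1)}-x_0^{(1)})$. If $a<\nu+D/2$, no estimate of $\beta$ has error $o_p(\epsilon)$ uniformly in $|\beta|\le1$. If $a>\nu+D/2$, none is consistent.*

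**Proof:** Let $\Gamma_V$ and $f_V$ be the covariance matrix and spectral density of the disturbance, and let $h_\omega=(e^{i\omega'z_j})_j$. We claim that
$$h_\omega^*\Gamma_V^{-1}h_\omega\le C\min(1+|\omega|,\ 1/\delta)^{2\nu+D}.\tag{4.14}$$
The second bound follows from $\Gamma_V\ge c\delta^{2\nu}I$, proved as in Lemma 1(i). For the first, let $\psi$ be smooth, compactly supported and equal to one on $S$, with Fourier transform $\hat\psi$. By the Schwarz inequality the left side is at most $C\int|\hat\psi(\omega'-\omega)|^2/f_V(\omega')\,d\omega'$, which gives the claim.

Given $X$, each alternative shifts the disturbance by a stationary field $W$, equal to $t$ in (i) and to $\beta(X^{(1)}-x_0^{(1)})$ in (ii). The Kullback–Leibler divergence is half the integral of the left side of (4.14) against the uncentred spectral measure of $W$. It is bounded in (i). In (ii) it is $O(\beta^2/\epsilon^2)$ if $a<\nu+D/2$, and $O(\beta^2)$ if $a>\nu+D/2$. Hypotheses with bounded divergence cannot be consistently distinguished. $\square$

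## 5 Asymptotic normality of block regression estimate

**Assumption B1:** *Each of the $J$ components of $L$ is integration against a fixed finite signed measure with compact support in $\mathcal R$. No nontrivial linear combination of them annihilates all polynomials that vanish at $x=x_0$ (and, in Case I, are affine in $y$).*

This covers values and averages of $\theta$, and in Case I of $\theta_0$ and $\theta_1$.

**Theorem 3:** *Let Assumptions A1–A4 and B1 hold. In both cases, conditionally on any event $E\subset\mathcal A$ of positive probability that is determined by the paths of $X$ and $V$ on $S$,*
$$(L\hat\theta-L\theta)'\hat\Omega^{-1}(L\hat\theta-L\theta)\to_d\chi^2_J.\tag{5.1}$$
*When $J=1$, $(L\hat\theta-L\theta)/\hat\Omega^{1/2}\to_d\mathcal N(0,1)$ in the same sense.*

**Proof:** Define $dN\times J$ matrices $H,H^\circ$ by $H'=LT^+$ and $H^{\circ\prime}=LT^{\circ+}$. For a scalar functional $L_0$ put
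$$\varpi(L_0)=\sup\{L_0u:\ u\in\mathcal U,\ \|u\|\le1\}.\tag{5.2}$$
By Lemma 4, $|H^\circ\alpha|/\varpi(\alpha'L)\to_p1$ uniformly over unit vectors $\alpha$. Also $\varpi(\alpha'L)$ is bounded away from zero, by Assumption B1 and approximation of finitely many fixed polynomials by members of $\mathcal U$.

The statistics are unchanged if $L$ is premultiplied by $(H^{\circ\prime}H^\circ)^{-1/2}$, which is $O_p(1)$ and a function of $X^\circ$. So we may suppose that $H^{\circ\prime}H^\circ=I_J$. Where $T^\circ$ or $H^\circ$ is rank deficient, take any fixed $H^\circ$ with this property. Outside that event $|Lu|\le|T^\circ u|$ on $\mathcal U$, so (4.12) and Lemma 3(ii) show that
$$\epsilon^{-1}(L\hat\theta-L\theta-H^{\circ\prime}e^\circ)\quad\text{is negligible.}\tag{5.3}$$

Let $\Omega=H^{\circ\prime}Var(e^\circ)H^\circ$. Its eigenvalues are $\epsilon^2n^{o(1)}$ by Lemma 1(iii), and $(\hat\Omega-\Omega)/\epsilon^2$ is negligible by Lemma 5. The statistics thus differ by $o_p(1)$ from $|Z|^2$ and $Z$ respectively, where $Z=\Omega^{-1/2}H^{\circ\prime}e^\circ$. This vector is exactly standard normal and independent of $X^\circ$.

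Finally, $\max_i|X_i-X_i^\circ|\to_p0$ by Lemma 1(iv). So $Z$ is asymptotically independent of every bounded continuous function of finitely many values of $X$ on $S$. Given $V$, such functions approximate the indicator of $E$ in mean. Integration over $V$ completes the proof. $\square$

To obtain explicit limits we specialize to Case I and restrict the disturbance.

**Assumption B2:** *$V$ is independent of $X$, and equals a constant plus a field in $\mathcal G(\nu)$ with $c_0=c_V$.*

Let $\langle\cdot\rangle$ denote the average over $[-\pi,\pi]^D$, and define
$$\varphi(\omega)=|e^{i\omega_1}-1|^{2q},\qquad \Phi_a(\omega)=\sum_{j\in\mathbb Z^D}|\omega+2\pi j|^{-2a-D},\qquad \tau^2=\frac{c_V\langle\varphi^2\Phi_a\Phi_\nu\rangle}{c_X\langle\varphi\Phi_a\rangle^2}.\tag{5.4}$$
Let $\mathcal A^*\subset\mathcal A$ be the event that the matrix measure in (4.5) has a continuous, positive definite density $\Lambda$ on $Q$. For $w:Q\to\mathbb R^2$ put
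$$\mathcal E(w)=\int_Q\sum_{l=1}^d(\partial_lw)'\Lambda\,(\partial_lw)\,dx.\tag{5.5}$$
We describe the error $\hat w=(\hat\mu_0-\mu_0,\ \hat\mu_1-\mu_1)'/\hat\mu_1$.

**Theorem 4:** *In Case I, let Assumptions A1, A3, A4 and B2 hold, with $P(\mathcal A^*)>0$. Let $x_0,x_1,\dots,x_J$ be distinct interior points of $Q$. Conditionally on $\mathcal A^*$, and jointly in $j=1,\dots,J$:*

(i) *if $d=1$,*
$$\epsilon^{-1}\hat w(x_j)\to_d\tau\int_{x_0}^{x_j}\Lambda(x)^{-1/2}d\mathbb W(x);\tag{5.6}$$

(ii) *if $d=2$,*
$$(\epsilon^2\log k)^{-1/2}\hat w(x_j)\to_d\frac{\tau}{(2\pi)^{1/2}}\left\{\Lambda(x_j)^{-1/2}Z_j-\Lambda(x_0)^{-1/2}Z_0\right\};\tag{5.7}$$

(iii) *if $d\ge3$, $\hat w(x_j)=O_p(\epsilon k^{d/2-1})$;*

(iv) *for any $d$, and bounded measurable $\psi:Q\to\mathbb R^2$ with $\int_Q\psi=0$,*
$$\epsilon^{-1}\int_Q\psi'\hat w\to_d\tau Z\sup\Big\{\int_Q\psi'w:\ w\in C^1,\ \mathcal E(w)\le1\Big\}.\tag{5.8}$$

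*Here $\mathbb W$ is a standard bivariate Brownian motion, the $Z_j$ are independent standard bivariate normal vectors, and $Z$ is standard normal, all independent of $(X,V)$.*

The right side of (5.8) defines, modulo constants, the bivariate Gaussian free field with energy $\mathcal E/\tau^2$ (see Sheffield, 2007).

**Proof:** Identify $u$ with $(u_0,u_1)'$ and put
$$A(x)=\begin{pmatrix}1&\mu_0(x)\\0&\mu_1(x)\end{pmatrix}.\tag{5.9}$$
Then $u(x,m(x,v))=(1,v)A(x)u(x)$, so $\|u\|^2=\mathcal E(Au)$. Direct calculation gives $\hat w=A(\hat\theta-\theta)$. Each nontrivial linear combination of the quantities in the theorem is thus $L\hat\theta-L\theta$, for a scalar $L$ satisfying Assumption B1.

By Lemma 6, Assumption A2 holds and $Var(e^\circ)/\epsilon^2-\tau^2I$ tends to zero in norm. The proof of Theorem 3 then shows that $(L\hat\theta-L\theta)/\{\tau\epsilon\varpi(L)\}$ is asymptotically standard normal and independent of $(X,V)$. Lemma 7 evaluates $\varpi(L)$, and the Cramér–Wold device completes the proof. $\square$

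## 6 Discussion

1. The event $\mathcal A$ is likely on a large enough region. Suppose that $a<1$ and $ad<D$, or that $a>1$ and $d\le D$. Over any cube, the occupation measure of $X$ almost surely dominates a multiple of Lebesgue measure on some ball. In the first case this is because it has a continuous density, the local time (Pitt, 1978; Xiao, 2009). Approximating $V$ by step functions shows that $\Lambda$ is then continuous too, so that $\mathcal A^*=\mathcal A$ almost surely. In the second case it is because $X$ has a continuous derivative, of rank $d$ at the centre of the cube.

   Adding a constant to $X$ on the cube gives an equivalent law. So for every ball of a sufficiently small fixed radius, domination on that ball has positive probability. As $X$ is mixing, it occurs almost surely over some member of any unbounded sequence of translates of the cube. Suppose $V$ is defined on $\mathbb R^D$, with $V\le v_1$ on one such sequence and $V\ge v_2>v_1$ on another. Covering $Q$ by finitely many balls shows that the probability of (4.5) tends to one as the region is enlarged. The same argument gives (4.6) when $V$ is distributed like a component of $X$, with $d+1$ in place of $d$. Taking $S$ to be the unit cube was only a choice of units.

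2. Assumption A2 concerns paths alone. Besides the fields of Assumption B2, it covers $V(z)=h(z,G(z))$, where $G\in\mathcal G(\nu)$ and $h$ is infinitely differentiable with $\partial h/\partial G\ne0$. Indeed, expanding $G$ about its local Taylor polynomial gives $\Delta^{2q}V=(\partial h/\partial G)\Delta^{2q}G+O(\delta^{\nu+\min(\nu,1)-\eta})$ for each $\eta>0$. Trends, spatially varying scale and heavy tails are thus allowed.

3. Condition (4.4) is not claimed to be sharp. In Case I with exponential covariances in the plane ($D=2$, $a=\nu=1/2$) and one regressor, it holds with $s=15$, $k\approx n^{0.04}$ and $N\approx n^{0.245}$. Case II requires far more derivatives. One choice of $q,N,k$ serves for any compact set of $(a,\nu)$ with $a<\nu+D/2$, provided $s$ is large enough.

4. Heteroscedasticity cannot be ignored, as it can for consistency on an expanding region. Let $d=1$ and omit the terms $yu_1(x)$ from $\mathcal U$. By Lemmas 2 and 4, the derivative of the estimate is then asymptotically a least squares projection of $\dot\mu_0(X)+V\dot\mu_1(X)$ on functions of $X$. On $\mathcal A^*$ the estimate converges to $\int_{x_0}^x(\dot\mu_0+\dot\mu_1\Lambda_{12}/\Lambda_{11})$, whose shape depends on the realized disturbance. Theorem 3, applied to values of $\theta_1$, tests for homoscedasticity.

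5. Under random sampling, a series estimate with $k^d$ terms has pointwise standard error of order $(k^d/n)^{1/2}$ (see Newey, 1997, for the general theory). When $a=\nu$, Theorem 4 replaces $k^d$ by $1$, $\log k$ or at most $k^{d-2}$. The reason is that neighbouring sites supply information on derivatives, which is then integrated. When $\nu>a$ and $d\le2$, even the scale ratio $\sigma(x)/\sigma(x_0)$ is estimated faster than $n^{1/2}$. The rate in parts (i) and (iv) is best possible, by Theorem 2(ii). The limits in (i) and (ii) have full rank, unlike the strong-dependence limit of the kernel estimate.

6. We do not claim efficiency, since $\tau$ depends on the differencing filter and the local variation of $Y$ carries further information on $\sigma$. Irregular sites, non-Gaussian regressors, measurement error and the boundary $a=\nu+D/2$ are not covered.

## 7 Appendix A: Technical Lemmas for Section 4

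Assumptions A1–A4 hold throughout this appendix. Let $\Gamma$ be the covariance matrix of one component of $X$ at the sites. Let $\mathbf D$ be the matrix that forms all within-block $q$th differences.

**Lemma 1:**

(i) *$\Gamma\ge c\ell^2I$, $\|\mathbf D\Gamma\|\le C\ell^2$, and $\kappa/\ell^2\to c_X\langle\varphi\Phi_a\rangle$.*

(ii) *$\max_B\|G_B/(M\kappa)-I\|\preceq M^{-1/2}$.*

(iii) *$Var(e^\circ)=\Sigma\otimes I_d$, where $\Sigma_{BB}=\epsilon^2n^{o(1)}$ uniformly in $B$, and $\|\Sigma-\operatorname{diag}\Sigma\|/\epsilon^2$ is negligible.*

(iv) *$\max_i|X_i-X_i^\circ|\preceq\ell$ and $\sum_i|X_i-X_i^\circ|^2\preceq N\ell^2$.*

**Proof:** On the lattice, a component of $X/\ell$ has spectral density
$$f_\delta(\omega)=\delta^{-2a-D}\sum_jf((\omega+2\pi j)/\delta),\qquad c\le f_\delta(\omega)\le C|\omega|^{-2a-D}.$$
Since $q\ge2a+D$, $\varphi^{1/2}f_\delta$ is bounded. This gives both matrix inequalities in (i). We may take $\gamma\le1$, and (4.1) implies $\big|f(\omega)-c_X|\omega|^{-2a-D}\big|\le C|\omega|^{-2a-D-\gamma}$ for all $\omega\neq0$. Hence
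$$\sup_\omega|\varphi f_\delta-c_X\varphi\Phi_a|=O(\delta^\gamma),\tag{A.1}$$
which completes (i). Note that $\varphi\Phi_a$ is Lipschitz.

The elements in (ii) are centred Gaussian quadratic forms. Their variances are $O(1/M)$, because $\varphi f_\delta$ is bounded. All $L^r$ norms of such forms are equivalent, so Markov's inequality and a union bound give (ii).

Let $\mathbf E$ be the matrix whose column $B$ contains the $\Delta^qV_i/(N^{1/2}M\kappa)$ of block $B$, and zeros elsewhere. Then $\Sigma=\mathbf E'\mathbf D\Gamma\mathbf D'\mathbf E$. The columns have disjoint supports and $\max_i|\Delta^qV_i|\preceq\delta^\nu$, so $\|\mathbf E\|^2\preceq\epsilon^2/\ell^2$ and $\|\Sigma\|\preceq\epsilon^2$. In the other direction, $\Sigma_{BB}\ge c\ell^2|\mathbf D'\mathbf E_B|^2$. Up to sign and the factor $N^{1/2}M\kappa$, the elements of $\mathbf D'\mathbf E_B$ include all the differences in (4.2). This proves the claim about $\Sigma_{BB}$.

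Now replace the spectral density of $\mathbf D\Gamma\mathbf D'/\ell^2$ by the Fejér mean of $c_X\varphi\Phi_a$ of order $t=\lfloor(\rho/\delta)^{1/2}\rfloor$. By (A.1), this changes $\Sigma$ in norm by $\preceq\epsilon^2(\delta^\gamma+1/t)$. The off-diagonal elements then involve only sites within $t$ steps of the edge of their block. These form a fraction $O(1/t)$ of each block, so the off-diagonal part has norm $\preceq\epsilon^2/t$. This proves (iii).

Each component of $X-X^\circ$ is Gaussian with covariance matrix $\Gamma\mathbf D'\mathbf E\Sigma^{-1}\mathbf E'\mathbf D\Gamma$. This has rank at most $N$ and norm $\preceq\ell^2$, which gives (iv). $\square$

For a function $F(x,v)$, let $|F|_p$ be the largest supremum, over $\mathbb R^d\times V(S)$, of the moduli of $F$ and its derivatives of order at most $p$. Define
$$\nabla_B^\circ F=(M\kappa)^{-1}\sum_{i:B}\Delta^qX_i^\circ\ \Delta^qF(X^\circ,V)_i.$$

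**Lemma 2:** *Let $\mathcal F$ be a space of $C^p$ functions, not depending on $X$, of dimension at most $K$. Uniformly over $F\in\mathcal F$ with $|F|_p\le1$,*
$$\max_B|\nabla_BF(X,V)-\nabla_xF(X_B,V_B)|\preceq\rho^b+KN\bar\epsilon,\tag{A.2}$$
$$N^{-1}\sum_B|\nabla_BF(X,V)-\nabla^\circ_BF|^2\preceq N\bar\epsilon^2.\tag{A.3}$$

**Proof:** Put $W=F(X,V)$. For noninteger $\alpha<\min(a,\nu)$, the chain rule bounds the $\alpha$-Hölder norm of $W$ by a polynomial in those of $X$ and $V$. Hence
$$\max_i|\Delta^qW_i|\le C_\alpha\delta^\alpha,\tag{A.4}$$
where the random variable $C_\alpha$ has all moments and does not depend on $F$ or $n$.

We use the following identity (Stein, 1981; Nualart, 2006, Section 1.3). If $Z$ is a standard normal vector and $U(Z)$ is a bounded vector field with bounded continuous derivative, then
$$E(Z'U-\operatorname{div}U)^2=E|U|^2+E\operatorname{tr}\{(\nabla U)^2\}.\tag{A.5}$$
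Fix $F$, a block $B$ and a component $l$. Restrict $\Gamma,\mathbf D,W$ to $B$, and condition on the other components of $X$. Write $X^{(l)}=\Gamma^{1/2}Z$ and $U=\Gamma^{1/2}\mathbf D'\mathbf DW$. Then $Z'U$ is component $l$ of $\sum_{i:B}\xi_i\Delta^qW_i$.

Let $\mathbf F$ be the diagonal matrix of the $\partial_lF(X_j,V_j)$, and let $\Pi=\Gamma\mathbf D'\mathbf D$. Then $\|\Pi\|\le C\ell^2$, $\operatorname{tr}\Pi=M\kappa$, and
$$\operatorname{div}U=\operatorname{tr}(\Pi\mathbf F),\qquad |U|^2\le C\ell^2|\mathbf DW|^2,\qquad \operatorname{tr}\{(\nabla U)^2\}=\operatorname{tr}\{(\Pi\mathbf F)^2\}\le CM\ell^4.$$
Since $p\ge2$, the diagonal elements of $\mathbf F$ differ from $\partial_lF(X_B,V_B)$ by $\preceq\rho^b$, uniformly in $F$ and $B$. The same is therefore true of $\operatorname{div}U/(M\kappa)$.

By (A.4) and (A.5), $(Z'U-\operatorname{div}U)/(M\kappa)$ has root mean square $\preceq M^{-1/2}\delta^{\min(a,\nu)}/\ell\le CN^{1/2}\bar\epsilon$. Its maximum over blocks is thus $\preceq N\bar\epsilon$ in mean. It is linear in $F$. By Auerbach's lemma, $\mathcal F$ has a basis of unit vectors in which every $F$ with $|F|_p\le1$ has coefficients in $[-1,1]$. The supremum over $F$ therefore costs a factor at most $K$. This proves (A.2) with $M\kappa I$ in place of $G_B$. By Lemma 1(ii), that replacement changes each slope by $\preceq M^{-1/2}$, which is admissible in both (A.2) and (A.3).

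For (A.3), let $t_B^2$ be the sum of $|X_j-X_j^\circ|^2$ over $B$. With $\xi^\circ,W^\circ$ formed from $X^\circ$,
$$\xi_i\Delta^qW_i-\xi_i^\circ\Delta^qW_i^\circ=(\xi_i-\xi_i^\circ)\Delta^qW_i+\xi_i^\circ\Delta^q(W-W^\circ)_i.$$
We have $|W_j-W_j^\circ|\le C|X_j-X_j^\circ|$ and $\max_i|\xi_i^\circ|\preceq\ell$. By (A.4) and the Schwarz inequality, the sum over the block is $\preceq t_BM^{1/2}\delta^{\min(a,\nu)}$. Divide by $M\kappa$ and use $\sum_Bt_B^2\preceq N\ell^2$. $\square$

The next lemma uses four standard facts.

(a) On a convex body, a polynomial of degree $k$ satisfies $\sup|\nabla u|\le Ck^2\sup|u|$ (Wilhelmsen, 1974).

(b) On a compact set, a $C^s$ function has polynomial approximations of degree $k$ with error $O(k^{p-s})$ in $C^p$ (Bagby, Bos and Levenberg, 2002).

(c) Our splines satisfy $|u|\le Ck^{d/2}\|u\|_{H^1(Q)}$ and $|\nabla^ju|\le Ck^{j-1+d/2}\|u\|_{H^1(Q)}$, $1\le j\le p$, where $H^1$ is the usual Sobolev space.

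(d) For $j<j'\le s$, the spline quasi-interpolant of a function $h$ has error in its $j$th derivatives at most $Ck^{j-j'}\sup|\nabla^{j'}h|$, the supremum being over points within $C/k$ (Schumaker, 2007).

Since norms on polynomials of fixed degree are equivalent, (c) and (d) persist on the cube $Q^+$ obtained by enlarging $Q$ by $1/k$.

**Lemma 3:**

(i) *There is a linear map $u\mapsto F_u$ on $\mathcal U$, not depending on $X$, such that $F_u(x,v)=u(x,m(x,v))$ whenever $(x,m(x,v))$ is within $1/\zeta$ of $\mathcal R$. On $\mathcal A$, for large $n$,*
$$|F_u|_p\le C\zeta\|u\|,\qquad |u|_\infty+\sup|\mathcal Du|\le C\zeta^{1/2}\|u\|,\tag{A.6}$$
*the supremum being over points $(x,m(x,v))\in\mathcal R$ with $v\in V(S)$.*

(ii) *There is a nonrandom $\bar\theta\in\mathcal U$ within $O(k^{p-s})$ of $\theta$ in $C^p$ near $\mathcal R$. In Case I this refers to the two coefficient functions on $Q^+$.*

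(iii) *The probability that $(X(z),Y(z))$ is within $t$ of the boundary of $\mathcal R$ is at most $Ct$, uniformly in $z$.*

**Proof:** For (ii), use (b) or (d) and subtract the value at $x=x_0$.

Consider Case I, where (iii) holds because $X(z)$ has a bounded density. Let $\|u\|=1$ and $w=Au$, with $A$ as in (5.9). Let $\bar w$ be the mean of $w$ over $Q$. By (4.5) and Poincaré's inequality, $\|w-\bar w\|_{H^1}\le C$. Take a matrix $A_k$ of splines within $Ck^{p-s}$ of $A^{-1}$ in $C^p$. The spline
$$u-A_k\bar w=A^{-1}(w-\bar w)+(A^{-1}-A_k)\bar w$$
has $H^1$ norm at most $C(1+k^{p-s}|\bar w|)$. By (c), $\sup|\nabla w|\le Ck^{d/2}(1+k^{p-s}|\bar w|)$. But $|\bar w|\le C\sup|\nabla w|$ because $w(x_0)=0$, and $s>p+d/2$. So $w$ and $\nabla w$ are $O(k^{d/2})$, and (c) now bounds the $C^p(Q^+)$ norm of $w$ by $Ck^{p-1+d/2}$. Extend $w$ from $Q^+$ to $\mathbb R^d$ by a linear extension operator of bounded $C^p$ norm, and put $F_u=(1,v)w$.

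In Case II, follow a curve $(x,m(x,v))$ as $x$ moves out from $x_0$ along a ray. By Assumption A3, $|y-y_0|+\lambda|x-x_0|$ increases at a rate bounded away from zero while the curve is in a fixed neighbourhood of $\mathcal R$. So the curve crosses a boundary layer of small width $t$ at most once, over a length $O(t)$. This gives (iii).

It follows also that every point of $\mathcal R$ is joined to $\{x=x_0\}$ by such a curve lying in $\mathcal R$. Integrating along it gives $|u|_\infty\le C\sup_{\mathcal R}|\mathcal Du|$. By (a), $\mathcal Du$ has Lipschitz constant at most $Ck^4|u|_\infty$. So $|\mathcal Du|$ exceeds half its maximum on a subset of $\mathcal R$ of volume at least $ck^{-4(d+1)}$. By (4.6), $\sup_{\mathcal R}|\mathcal Du|\le Ck^{2(d+1)}\|u\|$.

By (a) and Taylor's formula, $|\nabla^ju|\le Ck^{2j}|u|_\infty$ within distance $k^{-2}$ of $\mathcal R$. Multiply $u$ by a smooth cutoff at that scale and compose with $(x,m(x,v))$. The result $F_u$ has $|F_u|_p\le Ck^{2p}|u|_\infty$. $\square$

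Let $I_B^\circ$ be $I_B$ computed from $X_B^\circ$ and $m(X_B^\circ,V_B)$. Define $(T^\circ u)_B=N^{-1/2}I_B^\circ\nabla_B^\circ F_u$.

**Lemma 4:** *On $\mathcal A$, uniformly over $u\in\mathcal U$ with $\|u\|=1$, $|Tu|-1$ is negligible and*
$$\max_B|(Tu)_B|\preceq(\zeta/N)^{1/2},\qquad|Tu-T^\circ u|\preceq\zeta N^{1/2}\bar\epsilon.\tag{A.7}$$
*Also $|R|\preceq k^{p-s}$.*

**Proof:** The largest oscillation of $(X,Y)$ over a block is $\preceq\rho^b$, and so is $o_p(1/\zeta)$. With probability tending to one, therefore, $u(X,Y)=F_u(X,V)$ throughout every block with $I_B=1$. By (A.2) and (A.6),
$$\max_BI_B|\nabla_Bu(X,Y)-\mathcal Du(X_B,Y_B)|\preceq\zeta\rho^b+\zeta^2N\bar\epsilon,\tag{A.8}$$
which is negligible. This gives the first bound in (A.7). The bound on $R$ follows from (A.2) applied to a single function, an extension of $(\theta-\bar\theta)(x,m(x,v))$ with $|F|_p=O(k^{p-s})$.

Compare $1\{(X,Y)\in\mathcal R\}\mathcal Du(X,Y)$ with the step function equal to $I_B\mathcal Du(X_B,Y_B)$ on $B$ and zero outside the blocks. They differ by $\preceq\zeta\rho^b$ on blocks where the indicator is constant. The rest of $S$ has measure $\preceq\rho^b$ by Lemma 3(iii), and there they differ by at most $C\zeta^{1/2}$. Their $L^2(S)$ distance is thus negligible. With (A.8) and $N\rho^D=1+O(\rho)$, this shows that $|Tu|-1$ is negligible.

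By Lemmas 1(iv) and 3(iii), the probability that $I_B\ne I_B^\circ$ for some $B$ is at most $Cn^\eta N\ell+o(1)$ for each $\eta>0$. It therefore tends to zero. The second bound in (A.7) now follows from (A.3) and (A.6). $\square$

## 8 Appendix B: Technical Lemmas for Section 5

**Lemma 5:** *Under the conditions of Theorem 3, with $H^{\circ\prime}H^\circ=I_J$, $(\hat\Omega-\Omega)/\epsilon^2$ is negligible on $\mathcal A$.*

**Proof:** Let $H_B$ be the $d\times J$ block of $H$, which vanishes unless $I_B=1$. With $\tilde e_B=N^{-1/2}\hat e_B$, we have $\hat\Omega=\sum_BH_B'\tilde e_B\tilde e_B'H_B$. When $I_B=1$,
$$\tilde e_B-e_B^\circ=(e_B-e_B^\circ)+R_B-\{T(\hat\theta-\bar\theta)\}_B.$$
By (A.7) and (4.13), the last term is $\preceq\epsilon\zeta N^{-1/2}$ uniformly. So $\max_BI_B|\tilde e_B-e_B^\circ|/\epsilon$ is negligible. Also $\|H-H^\circ\|$ is negligible by (4.11), and $\max_B|e_B^\circ|\preceq\epsilon$. We may thus replace $\hat\Omega$ by $\sum_BH_B^{\circ\prime}e_B^\circ e_B^{\circ\prime}H_B^\circ$.

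Given $X^\circ$, the mean of this matrix is $\Omega$ with $\Sigma$ replaced by its diagonal. By Lemma 1(iii), that change is negligible relative to $\epsilon^2$. For a fixed unit vector $\alpha$, the associated quadratic form is the squared length of the Gaussian vector $(\alpha'H_B^{\circ\prime}e_B^\circ)_B$. Its conditional variance is at most $2\|\Sigma\|^2\max_B\|H_B^\circ\|^2$. The columns of $H$ have the form $Tu$ with $\|u\|=O_p(1)$. So (A.7) makes $\max_B\|H_B\|$, and hence $\max_B\|H_B^\circ\|$, negligible. Chebyshev's inequality and polarization complete the proof. $\square$

**Lemma 6:** *Let Assumptions A1, A4 and B2 hold. Then Assumption A2 holds, and $\|\Sigma/\epsilon^2-\tau^2I\|\to0$ almost surely.*

**Proof:** Relation (A.1) holds for $V$ too, with $\nu,c_V$ in place of $a,c_X$. So the autocovariance sequences of $\Delta^qV/\delta^\nu$ and of a component of $\xi/\ell$ converge as square-summable sequences.

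The average in (4.2), divided by $\delta^{2\nu}$, is a quadratic form in $V$ whose mean tends to $c_V\langle\varphi^2\Phi_\nu\rangle>0$. Likewise $\Sigma_{BB}/\epsilon^2$ is a quadratic form in $V$, whose mean tends to $\tau^2$ by Parseval's identity and Lemma 1(i). Both have variance $O(1/M)$, because the spectral densities involved are bounded. Equivalence of moments and the Borel–Cantelli lemma give almost sure convergence, uniformly in $B$. Thus Assumption A2 holds, and Lemma 1(iii) disposes of the off-diagonal elements. $\square$

**Lemma 7:** *Under the conditions of Theorem 4, on $\mathcal A^*$, write $w=Au$ and let $Lu=\sum_{j=0}^J\alpha_j'w(x_j)$, where $\sum_j\alpha_j=0$.*

(i) *If $d=1$ and $\Psi$ is the step function with $Lu=\int_Q\Psi'\dot w$, then $\varpi(L)^2\to\int_Q\Psi'\Lambda^{-1}\Psi$.*

(ii) *If $d=2$, then $\varpi(L)^2/\log k\to\Upsilon/(2\pi)$, where $\Upsilon=\sum_j\alpha_j'\Lambda(x_j)^{-1}\alpha_j$.*

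(iii) *If $d\ge3$, then $\varpi(L)=O(k^{d/2-1})$.*

(iv) *If instead $Lu=\int_Q\psi'w$, then $\varpi(L)$ tends to the supremum in (5.8).*

The condition $\sum_j\alpha_j=0$ is no restriction, since $w(x_0)=0$.

**Proof:** In (i) and (iv), neither $L$ nor $\mathcal E$ changes when a constant is added to $w$. By smoothing and (d), every $C^1$ function vanishing at $x_0$ is a $C^1$ limit of functions $Au$, $u\in\mathcal U$. So $\varpi(L)$ tends to the supremum over all $C^1$ functions with $\mathcal E(w)\le1$. This proves (iv), and the Schwarz inequality evaluates the supremum in (i).

Let $d\ge2$, $u\in\mathcal U$ and $\mathcal E(w)\le1$. Let $\bar w_j(t)$ be the average of $w$ on the sphere of radius $t$ about $x_j$. Fix $t_0$ so that the balls of radius $t_0$ are disjoint and lie in $Q$. The proof of Lemma 3 gives $|w(x_j)-\bar w_j(1/k)|\le Ck^{d/2-1}$. The trace and Poincaré inequalities give $\sum_j\alpha_j'\bar w_j(t_0)=O(1)$. Integrating the radial derivative and applying the Schwarz inequality,
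$$\Big|\sum_j\alpha_j'\{\bar w_j(1/k)-\bar w_j(t_0)\}\Big|^2\le\sum_j\int_{1/k<|x-x_j|<t_0}\frac{\alpha_j'\Lambda(x)^{-1}\alpha_j}{s_d^2\,|x-x_j|^{2d-2}}\,dx,\tag{B.1}$$
where $s_d$ is the area of the unit sphere. The right side is $\{\Upsilon/(2\pi)+o(1)\}\log k$ for $d=2$, and $O(k^{d-2})$ for $d\ge3$. This proves (iii) and the upper bound in (ii).

For the lower bound, take a smooth $h$ equal to 0 on $(-\infty,\eta]$ and to 1 on $[1-\eta,\infty)$, and put
$$w(x)=\sum_j\Lambda(x_j)^{-1}\alpha_j\,h\Big(\frac{\log(1/|x-x_j|)}{\log k}\Big)-\Lambda(x_0)^{-1}\alpha_0.$$
For large $k$, $w(x_0)=0$, $\sum_j\alpha_j'w(x_j)=\Upsilon$, and $\mathcal E(w)\sim2\pi\Upsilon\int\dot h^2/\log k$. The second derivatives of $A^{-1}w$ are at most $C\max(k^{\eta-1},\min_j|x-x_j|)^{-2}$. By (d), after subtracting a value at $x_0$, some $u\in\mathcal U$ has $Au-w=O(k^{-\eta})$ both uniformly and in $H^1$. Hence
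$$\liminf\ \varpi(L)^2/\log k\ \ge\ \Upsilon\Big/\Big(2\pi\int\dot h^2\Big).$$
Choosing $\eta$ small, we can make $\int\dot h^2$ arbitrarily close to one. $\square$
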